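\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\|A-QQ^TA\|_F^2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Range}{Range}

\title{Row-aware randomized SVD with general and subsampled sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

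\begin{document}
\maketitle

\begin{abstract}
The row-aware randomized SVD approximates $\Range(A)$ by $\Range(AA^T\Omega)$. For a Gaussian sketch $\Omega$, Palitta and Portaro proved that this multiplies the usual bound on the excess Frobenius error by $\sigma_{k+1}^2/\sigma_k^2$. We show that the method needs neither a Gaussian sketch nor a singular value gap. Under variance conditions on $\Omega\Omega^T$ alone, their bound holds together with a gap-free one which, for the standard sketches, is of the order of the \emph{square} of the usual excess. Moreover, the excess vanishes once $\sigma_k^2$ exceeds a small fraction of the optimal squared error. These results cover CountSketch, sparse and Hadamard sketches, and the subsampled row-aware algorithm. For a variant of the latter we remove every assumption on the trailing singular vectors: if the leading $k$ left singular vectors have scaled coherence $M$, then $O(M\log k+M/\sqrt\eps)$ uniformly sampled rows and $O(k/\sqrt\eps)$ sketch columns give the error factor $1+\eps$ in the mean, outside an event of small probability. A lower bound valid for all sketches shows that both $M/\sqrt\eps$ and $k/\sqrt\eps$ are optimal.
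\end{abstract}

\noindent\textbf{Keywords.} Randomized SVD, sketching, row sampling, coherence.

\noindent\textbf{AMS subject classifications.} 65F55, 68W20.

\section{Introduction}
Randomization is by now a standard tool for low-rank approximation. The randomized singular value decomposition (RSVD)~\cite{HMT} multiplies $A\in\R^{m\times n}$ by a sketching matrix with $d=k+\ell$ columns and projects $A$ onto the range of the product. For a Gaussian sketch, the mean squared Frobenius error exceeds that of the best rank-$k$ approximation by a fraction of at most $k/(\ell-1)$. We call this fraction the \emph{relative excess}. In the worst case over matrices of all sizes, no other sketch does better~\cite{EW}.

Palitta and Portaro~\cite{PP} studied the row-aware RSVD (R-RSVD), which has the same cost but sketches the row space first. Their main theorem bounds the relative excess of the computed range by $\theta k/(\ell-1)$, where $\theta=\sigma_{k+1}^2/\sigma_k^2$. It has two limitations. It shows no gain when $\theta$ is close to one, and its proof depends on the independence of the leading and trailing parts of a Gaussian sketch. The second limitation matters for their fastest scheme, the subsampled R-RSVD (Rsub-RSVD), for which they obtain a much weaker guarantee that requires on the order of $n\log n$ sampled rows.

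We remove both limitations. To a general sketch we attach two variance parameters $\beta$ and $\eta$. The first is the relative excess given by the classical analysis of the RSVD, and for the standard sketches both $\beta$ and $k\eta$ are of order $k/d$. Our main result, Theorem~\ref{thm:avg}, bounds the relative excess of the R-RSVD by
\[
\beta\cdot\min\Big\{\theta,\ \frac{k\eta}{16c}\Big\},\qquad c=1-\sqrt\beta-3\beta>0,
\]
and by zero if $c\,\sigma_k^2\ge\beta\eta\sum_{i>k}\sigma_i^2$. The theorem applies to the Rsub-RSVD with a number of rows that does not depend on $m$ or $n$. When all rows are sampled it contains the Frobenius bound of~\cite{PP}, with the same constant.

For row sampling, $\eta$ depends on how evenly the optimal residual is spread over the rows. Our second result, Theorem~\ref{thm:iid}, removes this dependence by a different argument and gives the quadratic rate under incoherence of the leading singular vectors alone. Finally, Theorem~\ref{thm:lower} shows that the rates and the constant $1/16$ are optimal.

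Section~\ref{sec:back} recalls the algorithms and the related literature. Section~\ref{sec:gen} treats general sketches, section~\ref{sec:sub} treats subsampling, and section~\ref{sec:low} contains the lower bounds. Conclusions follow in section~\ref{sec:concl}. Appendix~A lists the known results we use and Appendix~B proves a moment estimate.

We write $\Pi(X)$ for the orthogonal projector onto $\Range(X)$, $\langle X,Y\rangle=\tr(X^TY)$, and $\preceq$ for the semidefinite order. Vector norms are Euclidean, and $e_r$ is a canonical basis vector. For an event $\I$ we put $\E[X;\I]=\E[X\mathbf 1_\I]$.

\section{Background material and related works}\label{sec:back}
Let $1\le k<\operatorname{rank}(A)$ and partition the compact SVD of $A$ as
\[
A=\begin{bmatrix}U_1&U_2\end{bmatrix}\begin{bmatrix}\Sigma_1&\\&\Sigma_2\end{bmatrix}\begin{bmatrix}V_1^T\\V_2^T\end{bmatrix},\qquad \Sigma_1\in\R^{k\times k},\qquad U=[U_1,U_2].
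\]
We set
\[
\lambda_i=\sigma_i^2,\qquad \Lambda_1=\Sigma_1^2,\qquad\Lambda_2=\Sigma_2^2,\qquad \tau=\|\Sigma_2\|_F^2,\qquad \theta=\lambda_{k+1}/\lambda_k .
\]
The R-RSVD is recalled in Algorithm~\ref{alg:1}. It is also an instance of the pass-efficient subspace iteration of~\cite{Bj}.

\begin{algorithm}[h]
\caption{Row-aware randomized SVD~\cite{PP}}\label{alg:1}
\begin{algorithmic}[1]
\Require $A\in\R^{m\times n}$ and a sketch $\Omega\in\R^{m\times d}$, $d=k+\ell$.
\State Factor $A^T\Omega=PT$ (thin QR).
\State Factor $AP=QR$ (thin QR).
\State Return the SVD of $QRP^T$, obtained from that of $R$.
\end{algorithmic}
\end{algorithm}

We take $Q$ to be an orthonormal basis of $\Range(AA^T\Omega)$. If $A^T\Omega$ is rank deficient, an implementation may return further columns, which can only reduce the error. As in~\cite{PP}, we measure the quality of the whole of $\Range(Q)$, through
\[
\Delta:=\err-\tau=\tr\Lambda_1-\|Q^TA\|_F^2 .
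\]
Since $Q$ may have more than $k$ columns, $\Delta$ can be negative.

\begin{theorem}[Average error {\cite[Theorem 3.1]{PP}}]\label{thm:PP}
Let $k,\ell\ge2$, $k+\ell\le n\le m$, and let $\Omega$ be standard Gaussian. Then
\begin{align*}
\E\|A-QQ^TA\|_F&\le\Big(1+\frac{\theta k}{\ell-1}\Big)^{1/2}\|\Sigma_2\|_F,\\
\E\|A-QQ^TA\|_2&\le\Big(1+\sqrt{\frac{\theta k}{\ell-1}}\Big)\|\Sigma_2\|_2+\frac{\mathrm e\sqrt{\theta(k+\ell)}}{\ell}\|\Sigma_2\|_F .
\end{align*}
\end{theorem}

The Rsub-RSVD of~\cite{PP} is Algorithm~\ref{alg:1} with
\begin{equation}\label{eq:rsub}
\Omega=\sqrt{\frac{m}{sd}}\;EG,
\end{equation}
where $E\in\R^{m\times s}$ selects $s$ rows uniformly without replacement and $G\in\R^{s\times d}$ is an independent standard Gaussian matrix. The scaling does not affect $Q$. Only the selected rows are read in the first step, so one pass over $A$ suffices. For fixed distortion parameters, \cite[Theorem 4.2]{PP} bounds $\|A-QQ^TA\|_F$ by $(1+O(k\sqrt{\theta/\ell}))\|\Sigma_2\|_F$. For $A$ of full column rank it requires $s\gtrsim m\max_r\|e_r^TU_2\|^2\log(n-k)$, and this quantity is at least $(n-k)\log(n-k)$.

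Several other works are close to ours. Gap-dependent bounds for subspace iteration are given in~\cite{Gu,Sa} and \cite[Theorem 4.8]{EKN}, and subspace angles without a gap are studied in~\cite{WT}. Non-Gaussian starting matrices are analyzed in~\cite{SM,CEMT}, and power iteration on a sketched matrix in~\cite{CD}. Relative error bounds for non-Gaussian sketches classically combine injectivity on the leading subspace with a variance bound for sketched matrix products~\cite{Sar,DMM,CW}; isotropy and injectivity alone do not suffice~\cite{TW}. That argument needs on the order of $k/\eps$ columns for a relative excess $\eps$. We use hypotheses of the same kind and need $k/\sqrt\eps$.

For Gaussian sketches the rate $k/\sqrt\eps$ can be anticipated from the resolvent approximation of the expected projector in~\cite{DLLM}, which guided our choice of weights and of hard matrices. That approximation is proved for independent sub-Gaussian vectors under a stable rank condition, and it does not apply to row sampling. Our contribution is that the rate survives without any such structure.

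\section{Row-aware randomized SVD with general sketches}\label{sec:gen}
Put $\Omega_i=U_i^T\Omega$ for $i=1,2$, and let $C=U^T\Omega\Omega^TU$, with blocks $C_{11},C_{12},C_{21},C_{22}$ and entries $c_{ij}$. When $\Omega_1$ has full row rank, define
\[
Z=\Omega_2\Omega_1^\dagger=C_{21}C_{11}^{-1},\qquad S=\Omega_2\Omega_1^\dagger\Omega_1\Omega_2^T=C_{21}C_{11}^{-1}C_{12},
\]
so that $0\preceq S\preceq C_{22}$. The rows of these matrices are indexed by $j>k$, and $Z_j$ is row $j$ of $Z$.

\begin{definition}\label{def:reg}
Let $\beta,\eta>0$. A random matrix $\Omega$ is \emph{$(\beta,\eta)$-regular} for $A$ on an event $\I$ if $\E C=I$, $\Omega_1$ has full row rank almost surely on $\I$, and, for all $j>k$ and all $x_i\ge0$,
\begin{gather}
\E[\|Z_j\|^2;\I]\le\beta,\qquad \E[S_{jj};\I]\le\beta,\label{S1}\\
\sum_{i>k}\lambda_i\Var(c_{ij})\le\eta\tau+\beta\lambda_j,\label{S2}\\
\Var\Big(\sum_{i>k}\lambda_ix_ic_{ii}\Big)\le2\eta\tau\sum_{i>k}\lambda_ix_i^2.\label{S3}
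\end{gather}
\end{definition}

No independence is assumed, and \eqref{S3} is used only for the deviation bound. Some restriction to an event is unavoidable: a discrete sketch can miss a leading singular vector with positive probability, and its worst-case mean relative error is then infinite~\cite{Ya}.

The classical bound (Proposition~\ref{prop:hmt}) uses only a $k$-dimensional subspace of $\Range(Q)$ and discards what the other directions capture. We keep that gain, and compare it with the loss in the leading subspace through a common set of weights. For $\nu>0$ let
\[
x_j=\frac{\lambda_j}{\lambda_j+\nu},\qquad W=\operatorname{diag}(\lambda_jx_j)_{j>k},\qquad D=W^{1/2}\Lambda_2^{-1/4},\qquad w=\tr W=\sum_{j>k}x_j^2(\lambda_j+\nu).
\]
For $N\succeq0$ put $g(N)=\tr\big(\Lambda_2\,\Pi(\Lambda_2N)\big)\in[0,\tau]$.

\begin{lemma}[Deterministic error bound]\label{lem:det}
For $0\preceq N\preceq C_{22}$,
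\begin{equation}\label{eq:gain}
\tr(WN)\le\sqrt{g(N)}\;\|DC_{22}D\|_F .
\end{equation}
If $\Omega_1$ has full row rank, then $\Delta\le\phi-g(C_{22}-S)$ for a number $\phi\ge0$ which, with $b=\|W^{1/2}Z\|_F^2/w$, satisfies
\begin{equation}\label{eq:loss}
\phi\le\frac{\|\Lambda_2Z\|_F^2}{\lambda_k},\qquad
\phi\le\frac{\sqrt b}{2}\big(w+\sqrt{k\nu w}\big),\qquad
\phi\le\Big(\sqrt b+\frac{b\nu}{\lambda_k}\Big)w .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi=\Pi(\Lambda_2N)$, $\Pi'=\Pi(W^{1/2}N)$ and $B=(\Lambda_2+\nu I)^{1/2}$. Since $BW^{1/2}=\Lambda_2$, the two projectors have the same rank and $\Pi B\Pi'=B\Pi'$. Hence $\|B\Pi'\|_F^2\le\|\Pi B\|_F^2$. Subtracting $\nu\tr\Pi'=\nu\tr\Pi$ gives $\tr(\Lambda_2\Pi')\le g(N)$. Therefore
\[
\|\Lambda_2^{1/4}\Pi'\Lambda_2^{1/4}\|_F^2=\|\Pi'\Lambda_2^{1/2}\Pi'\|_F^2\le\tr(\Lambda_2\Pi')\le g(N).
\]
Moreover,
\[
\tr(WN)=\langle W^{1/2}NW^{1/2},\Pi'\rangle=\langle DND,\Lambda_2^{1/4}\Pi'\Lambda_2^{1/4}\rangle .
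\]
The Cauchy--Schwarz inequality and $0\preceq DND\preceq DC_{22}D$ prove \eqref{eq:gain}.

Now take $N=C_{22}-S$ and $F=\Lambda_2Z\Lambda_1^{-1}$. In the coordinates given by $U$, $\Range(Q)$ is the range of $\left[\begin{smallmatrix}\Lambda_1\Omega_1\\ \Lambda_2\Omega_2\end{smallmatrix}\right]$. Multiplying on the right by $\Omega_1^\dagger\Lambda_1^{-1}$ and by $(I-\Omega_1^\dagger\Omega_1)\Omega_2^T$, we see that it contains the ranges of $\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0\\ \Lambda_2N\end{smallmatrix}\right]$. It thus contains the mutually orthogonal ranges of $\left[\begin{smallmatrix}I\\(I-\Pi)F\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0\\ \Pi\end{smallmatrix}\right]$, so
\[
\|Q^TA\|_F^2\ge\tr\big(\Lambda_1(I+F^T(I-\Pi)F)^{-1}\big)+g(N)\ge\tr\big(\Lambda_1(I+F^TF)^{-1}\big)+g(N).
\]
This is $\Delta\le\phi-g(N)$ with
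\[
J=F(I+F^TF)^{-1},\qquad\Theta=F^TJ=I-(I+F^TF)^{-1},\qquad \phi=\tr(\Lambda_1\Theta)=\langle\Lambda_2Z,J\rangle .
\]
The first bound in \eqref{eq:loss} follows from $\Theta\preceq F^TF$. The singular values of $J$ have the form $u/(1+u^2)$, with $u$ a singular value of $F$. Consequently
\[
\|J\|_2\le\tfrac12,\qquad \|J\|_F^2\le k/4,\qquad \|J\|_F^2\le\tr\Theta\le\phi/\lambda_k .
\]
As $(\Lambda_2-W)^2\preceq\nu W$,
\[
\phi=\langle W^{1/2}Z,W^{1/2}J\rangle+\langle(\Lambda_2-W)Z,J\rangle\le\tfrac12\sqrt b\,w+\sqrt{\nu bw}\,\|J\|_F .
\]
The second bound follows from $\|J\|_F\le\sqrt k/2$. The third follows from $\sqrt{\nu bw}\,\|J\|_F\le\frac12\nu bw/\lambda_k+\frac12\phi$.
\end{proof}

Our main result follows by taking expectations.

\begin{theorem}[Average Frobenius error]\label{thm:avg}
Let $\Omega$ be $(\beta,\eta)$-regular for $A$ on $\I$, and let $Q$ be computed by Algorithm~\ref{alg:1}. Then
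\begin{equation}\label{eq:gap}
\E\big[\err;\I\big]\le(1+\theta\beta)\,\|\Sigma_2\|_F^2 .
\end{equation}
If $c:=1-\sqrt\beta-3\beta>0$, then also
\begin{equation}\label{eq:nogap}
\E\big[\err;\I\big]\le\Big(1+\frac{k\beta\eta}{16c}\Big)\|\Sigma_2\|_F^2,
\end{equation}
and
\begin{equation}\label{eq:zero}
\E\big[\err;\I\big]\le\|\Sigma_2\|_F^2\qquad\text{whenever}\quad c\,\sigma_k^2\ge\beta\eta\,\|\Sigma_2\|_F^2 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{S1} and the first bound in \eqref{eq:loss},
\begin{equation}\label{eq:Ephi}
\E[\phi;\I]\le\beta\tr(\Lambda_2^2)/\lambda_k\le\theta\beta\tau,
\end{equation}
which proves \eqref{eq:gap}. Next, $D_{ii}^2D_{jj}^2=\sqrt{\lambda_i\lambda_j}\,x_ix_j\le\frac12(\lambda_ix_j^2+\lambda_jx_i^2)$. Together with \eqref{S2} and the symmetry of $C$, this gives for every $\nu>0$
\begin{equation}\label{eq:var}
\E\|D(C_{22}-I)D\|_F^2\le\sum_{j>k}x_j^2(\eta\tau+\beta\lambda_j),\qquad\text{while}\quad \|D^2\|_F^2=\sum_{j>k}\lambda_jx_j^2\le w .
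\end{equation}
Choose $\nu=\eta\tau$. Since $\E C_{22}=I$, we obtain $\E\|DC_{22}D\|_F^2\le\sum_jx_j^2(\lambda_j+\nu+\beta\lambda_j)\le(1+\beta)w$. Hence
\[
\Gamma:=2\tr(WC_{22})-\|DC_{22}D\|_F^2\quad\text{satisfies}\quad\E\Gamma\ge(1-\beta)w .
\]
By \eqref{eq:gain}, $g(N)\ge2\tr(WN)-\|DC_{22}D\|_F^2$. With $N=C_{22}$ this shows that $\Gamma\le\tau$ for every outcome, also outside $\I$. With $N=C_{22}-S$, Lemma~\ref{lem:det} gives on $\I$
\[
\err\le(\tau-\Gamma)+2\tr(WS)+\phi .
\]
The first term is nonnegative everywhere, so its expectation over $\I$ is at most its full expectation. Using \eqref{S1} for the second term,
\begin{equation}\label{eq:master}
\E\big[\err;\I\big]\le\tau-(1-3\beta)w+\E[\phi;\I].
\end{equation}
Condition \eqref{S1} also gives $\E[b;\I]\le\beta$, and hence $\E[\sqrt b;\I]\le\sqrt\beta$. By the second bound in \eqref{eq:loss}, the right-hand side of \eqref{eq:master} is at most
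\[
\tau-cw+\tfrac12\sqrt{k\beta\nu w}\le\tau+\frac{k\beta\nu}{16c}.
\]
By the third bound, it is at most $\tau-(c-\beta\nu/\lambda_k)w$. These two estimates prove \eqref{eq:nogap} and \eqref{eq:zero}.
\end{proof}

Because $\Delta$ can be negative, Markov's inequality cannot be applied to \eqref{eq:nogap}. A separate argument shows that the quadratic rate also holds for a typical run.

\begin{theorem}[Deviation bounds]\label{thm:dev}
Let $\Omega$ be $(\beta,\eta)$-regular for $A$ on $\I$, and let $0<\eps\le1$. Then $\err\le(1+\eps)\|\Sigma_2\|_F^2$ with failure probability at most
\[
\P(\I^c)+\min\Big\{\frac{\theta\beta}{\eps},\ \frac{32\beta+5k\eta}{\sqrt\eps}\Big\}.
\]
\end{theorem}

\begin{proof}
The first alternative follows from $\Delta\le\phi$, \eqref{eq:Ephi} and Markov's inequality. For the second, choose $\nu=32\sqrt\eps\,\tau/k$ and put $h=\eta\tau/\nu=k\eta/(32\sqrt\eps)$.

Suppose first that $w<\lambda_{k+1}/2$. Then $x_{k+1}<1/2$, so $\lambda_{k+1}<\nu$ and $\tr(\Lambda_2^2)\le2\nu w\le\nu\lambda_{k+1}$. By \eqref{eq:Ephi}, $\E[\phi;\I]\le\beta\nu$. Thus $\P(\I\cap\{\phi>\eps\tau\})\le32\beta/(k\sqrt\eps)$, which suffices.

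Suppose now that $w\ge\lambda_{k+1}/2$. Then $x_j\le\lambda_{k+1}/\nu\le2w/\nu$, and \eqref{S3} gives $\Var(\tr(WC_{22}))\le4hw^2$. By \eqref{eq:var}, $\E\|D(C_{22}-I)D\|_F^2\le(h+\beta)w$. Consider the four events
\[
\tr(WC_{22})<\tfrac56w,\qquad\tr(WS)>\tfrac16w,\qquad\|D(C_{22}-I)D\|_F^2>\tfrac19w,\qquad b>\tfrac1{16}\sqrt\eps .
\]
By the Chebyshev and Markov inequalities, their intersections with $\I$ have probabilities at most $144h$, $6\beta$, $9(h+\beta)$ and $16\beta/\sqrt\eps$. The sum is at most $(32\beta+5k\eta)/\sqrt\eps$.

If $\I$ occurs and none of these events does, then $\tr(W(C_{22}-S))\ge\frac23w$ and $\|DC_{22}D\|_F\le\frac43\sqrt w$. By \eqref{eq:gain}, $g(C_{22}-S)\ge w/4$. Since $\sqrt b\le1/4$, the second bound in \eqref{eq:loss} yields
\[
\Delta\le-\tfrac18w+\tfrac12\sqrt{bk\nu w}\le\tfrac12bk\nu\le\eps\tau.\qedhere
\]
\end{proof}

\begin{example}[Fast sketches]\label{ex:fast}
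Let $\Omega=\operatorname{diag}(\epsilon_1,\dots,\epsilon_m)B$. Here the $\epsilon_r$ are independent random signs, independent of $B$, and the rows $B_r\in\R^d$ are unit vectors with $\E\langle B_r,B_{r'}\rangle^2\le1/d$ for $r\ne r'$. This class contains the subsampled randomized Hadamard transform. It also contains every matrix with independent symmetric unit rows of covariance $I/d$, such as dense sign matrices, sparse sign matrices and CountSketch.

We have $\E\Omega\Omega^T=I$ and, for unit vectors $u,v$,
\[
\Var(u^T\Omega\Omega^Tv)=\sum_{r<r'}(u_rv_{r'}+u_{r'}v_r)^2\,\E\langle B_r,B_{r'}\rangle^2\le\frac{1+(u^Tv)^2}{d}.
\]
So $\Var(c_{ij})\le1/d$ for $i\ne j$, and $\Var(c_{ii})\le2/d$. Fix $\alpha\in(0,1)$ and let $\I=\{C_{11}\succeq\alpha I\}$. On $\I$, both $\|Z_j\|^2$ and $S_{jj}$ are at most $\alpha^{-2}\sum_{i\le k}c_{ij}^2$. The left side of \eqref{S2} is at most $(\tau+\lambda_j)/d$. The left side of \eqref{S3} is at most $\frac2d(\sum_i\lambda_ix_i)^2\le\frac2d\tau\sum_i\lambda_ix_i^2$. Therefore, for every $A$, the sketch is regular on $\I$ with
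\[
\beta=\frac{k}{\alpha^2d},\qquad\eta=\frac1d,
\]
and the relative excess in \eqref{eq:nogap} is $k^2/(16c\alpha^2d^2)$.

Take $\alpha=1/2$ and suppose that $\P(\I)\ge0.95$ for $d\ge d_0$. By Theorem~\ref{thm:dev}, $d=\max\{d_0,O(k/\sqrt\eps)\}$ columns give the factor $1+\eps$ with probability at least $0.9$. Since $\E\|C_{11}-I\|_F^2\le k(k+1)/d$, one can always take $d_0=O(k^2)$. Smaller values for particular sketches can be found in~\cite{Tr,CEMT}.
\end{example}

\begin{remark}[Spectral norm]
The proof of Lemma~\ref{lem:det} shows that $U_1^T(I-QQ^T)U_1\preceq\Theta$. Hence $\|A-QQ^TA\|_2^2\le\lambda_{k+1}+\|\Sigma_1\Theta\Sigma_1\|_2$. Since $\Theta\preceq F^TF$ and $\Sigma_1\Theta\Sigma_1$ is similar to $(\Lambda_2Z)^TJ$,
\[
\|A-QQ^TA\|_2^2\le\sigma_{k+1}^2+\min\big\{\|\Lambda_2Z\|_2^2/\sigma_k^2,\ \tfrac12\|\Lambda_2Z\|_2\big\}.
\]
With $\E[\|\Lambda_2Z\|_F^2;\I]\le\beta\|\Lambda_2\|_F^2$, this gives a spectral bound for every regular sketch. The first alternative is essentially the estimate behind the spectral part of Theorem~\ref{thm:PP}. We claim no new rate in this norm.
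\end{remark}

\section{Subsampled row-aware randomized SVD}\label{sec:sub}
For row sampling we use the quantities
\[
M=m\max_r\|e_r^TU_1\|^2\in[k,m],\qquad \kappa=\frac m\tau\max_r\|e_r^TU_2\Sigma_2\|^2\in[1,m],\qquad f=\frac{m-s}{s(m-1)}\le\frac1s .
\]
Thus $M$ is the scaled coherence of the leading subspace. The number $\kappa$ is the ratio of the largest to the average squared row norm of the optimal residual. Unlike the scaled coherence of $U_2$, it need not grow with $n$.

\begin{theorem}[Error bounds for the Rsub-RSVD]\label{thm:rsub}
Let $\ell\ge2$, $\alpha\in(0,1]$ and $\I=\{\frac msU_1^TEE^TU_1\succeq\alpha I\}$. Then $\P(\I^c)\le k\exp(-(1-\alpha)^2s/(2M))$, and the sketch \eqref{eq:rsub} is regular for $A$ on $\I$ with
\[
\beta=\frac{k}{\alpha(\ell-1)}+\frac{fM}{\alpha^2},\qquad\eta=\frac1d+\Big(1+\frac2d\Big)f\kappa .
\]
In particular, Theorems~\ref{thm:avg} and~\ref{thm:dev} hold for the Rsub-RSVD with these values.
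\end{theorem}

\begin{proof}
The probability estimate is Proposition~\ref{prop:chern}. Let $\bar C=\frac msU^TEE^TU$, with entries $\bar c_{ij}$. It is the sample mean of $zz^T$, where $z=\sqrt m\,U^Te_r$. For a uniform index $r$,
\[
\E zz^T=I,\qquad\sum_{i\le k}z_i^2\le M,\qquad\sum_{i>k}\lambda_iz_i^2\le\kappa\tau .
\]
Under sampling without replacement, the covariance of two sample means is $f$ times the covariance for a single draw. Hence $\E\bar C=I$ and, for $j>k$,
\begin{equation}\label{eq:samp}
\sum_{i\le k}\E\bar c_{ij}^2\le fM,\qquad\sum_{i>k}\lambda_i\Var(\bar c_{ij})\le f\kappa\tau,\qquad\sum_{i>k}\lambda_i\E[\bar c_{ii}\bar c_{jj}]\le\tau+f\kappa\tau .
\end{equation}
In particular $\sum_{i>k}\lambda_i\E\bar c_{ij}^2\le\lambda_j+f\kappa\tau$. Since $(\sum_{i>k}\lambda_ix_iz_i^2)^2\le\kappa\tau\sum_{i>k}\lambda_ix_i^2z_i^2$, we also have $\Var(\sum_{i>k}\lambda_ix_i\bar c_{ii})\le f\kappa\tau\sum_{i>k}\lambda_ix_i^2$.

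Given $E$, the columns of $U^T\Omega$ are independent $\mathcal N(0,\bar C/d)$ vectors, so $\E C=I$. Proposition~\ref{prop:wish} and the law of total variance give
\[
\sum_{i>k}\lambda_i\Var(c_{ij})=\sum_{i>k}\lambda_i\Big(\Var(\bar c_{ij})+\frac1d\E[\bar c_{ii}\bar c_{jj}+\bar c_{ij}^2]\Big)\le\eta\tau+\frac{\lambda_j}d .
\]
This proves \eqref{S2}, because $\beta\ge1/d$. In the same way, using $2x_ix_j\le x_i^2+x_j^2$,
\begin{align*}
\Var\Big(\sum_{i>k}\lambda_ix_ic_{ii}\Big)&=\Var\Big(\sum_{i>k}\lambda_ix_i\bar c_{ii}\Big)+\frac2d\sum_{i,j>k}\lambda_i\lambda_jx_ix_j\E\bar c_{ij}^2\\
&\le\sum_{j>k}\lambda_jx_j^2\Big(f\kappa\tau+\frac2d(\lambda_j+f\kappa\tau)\Big).
\end{align*}
This proves \eqref{S3}, because $\lambda_j\le\tau$.

Finally, fix a value of $E$ for which $\I$ holds, and let $\bar Z=\bar C_{21}\bar C_{11}^{-1}$. Then $\Omega_1$ has full row rank almost surely. By Gaussian regression, row $j$ of $\Omega_2$ equals $\bar Z_j\Omega_1$ plus a vector of independent $\mathcal N(0,v_j/d)$ entries, independent of $\Omega_1$, where $0\le v_j\le\bar c_{jj}$. By Proposition~\ref{prop:wish},
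\[
\E[\|Z_j\|^2\mid E]=\|\bar Z_j\|^2+\frac{v_j\tr(\bar C_{11}^{-1})}{\ell-1},\qquad \E[S_{jj}\mid E]=\bar Z_j\bar C_{11}\bar Z_j^T+\frac{v_jk}d .
\]
Both are at most $\alpha^{-2}\sum_{i\le k}\bar c_{ij}^2+k\bar c_{jj}/(\alpha(\ell-1))$. By \eqref{eq:samp}, this nonnegative quantity has expectation at most $\beta$, which proves \eqref{S1}.
\end{proof}

For $s=m$ the sketch is Gaussian. Then $f=0$, the event $\I$ is certain for $\alpha=1$, and $\beta=k/(\ell-1)$, $\eta=1/d$. By Jensen's inequality, \eqref{eq:gap} gives exactly the Frobenius bound of Theorem~\ref{thm:PP}. For $s<m$, \eqref{eq:gap} retains that bound, up to a constant factor in the excess, with $s=O(M\log k+M\ell/k)$ rows and no condition on $U_2$. For incoherent matrices this is consistent with the observation in~\cite{PP} that a small multiple of $k+\ell$ rows is often enough.

To give an idea of the constants, let $k=10$, $\ell=201$, $M=30$, $\kappa=3$, $s=6000$ and $\alpha=1/2$. Then $\P(\I^c)<10^{-9}$. The relative excess is at most $0.12\,\theta$ by \eqref{eq:gap} and at most $0.0014$ by \eqref{eq:nogap}. By \eqref{eq:zero} there is no excess if $\sigma_{10}^2\ge0.0022\,\tau$. None of these numbers depends on $m$ or $n$.

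\subsection{Arbitrary trailing singular vectors}
When a few rows carry most of the residual, $\kappa$ is large and \eqref{eq:nogap} is not informative. We now show that the quadratic rate still holds in the mean if part of the sketch has independent columns. We bound the expected progress made by one new column and solve the resulting recurrence, a strategy familiar from adaptive sampling~\cite{DRVW,CETW}. Here, however, the columns are drawn without looking at the residual.

\begin{theorem}[Average error for independent columns]\label{thm:iid}
Let $\omega\in\R^m$ be a random vector with
\[
\E[\omega\omega^T]=I,\qquad\E\big[\|U_1^T\omega\|^4\,\omega\omega^T\big]\preceq\chi^2I .
\]
Let $\Omega_0$ be a fixed, possibly empty, matrix with $m$ rows. Put $\Pi_0=\Pi(A^T\Omega_0)$ and $\tau_0=\|A(I-\Pi_0)\|_F^2$. If Algorithm~\ref{alg:1} is run with $\Omega=[\Omega_0,\omega_1,\dots,\omega_t]$, where the $\omega_i$ are independent copies of $\omega$, then
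\[
\E\,\err\le\|\Sigma_2\|_F^2+\frac{8\chi^2}{t^2}\,\tau_0 .
\]
\end{theorem}

\begin{proof}
If $\tau_0=0$ the error is zero, so assume $\tau_0>0$. Let $K=AA^T$, and let $\Delta_i$ be the value of $\Delta$ for the sketch $[\Omega_0,\omega_1,\dots,\omega_i]$. Condition on this sketch, let $\Pi_\perp=I-\Pi(K[\Omega_0,\omega_1,\dots,\omega_i])$, and write $\omega$ for the next column. With $y=\Pi_\perp K\omega$, the progress $\gamma=\Delta_i-\Delta_{i+1}$ equals $\|A^Ty\|^2/\|y\|^2$, or zero if $y=0$. We claim that, conditionally,
\begin{equation}\label{eq:step}
\E\gamma\ge\frac{\max\{\Delta_i,0\}^{3/2}}{\chi\sqrt{2\tau_0}} .
\end{equation}

Put $\rho=\|(I-\Pi_0)A^T\omega\|^2$, so that $\E\rho=\tau_0$. As $y^TK\Omega_0=0$, we have $\Pi_0A^Ty=0$. Therefore
\[
\|y\|^2=\langle A^Ty,A^T\omega\rangle\le\|A^Ty\|\sqrt\rho,\qquad\text{and so}\qquad\|A^Ty\|\le\gamma\sqrt\rho .
\]
The vector $\xi=\Sigma_1U_1^Ty$ satisfies $\|\xi\|\le\|A^Ty\|$. H\"older's inequality gives
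\begin{equation}\label{eq:up}
\big(\E\|\xi\|^{2/3}\big)^3\le(\E\gamma)^2\,\tau_0 .
\end{equation}

We bound the left side from below through the correlation of $\xi$ with $x=U_1^T\omega$. Let
\[
X=\Sigma_1U_1^T\Pi_\perp U_1\Sigma_1,\qquad Y=X\Lambda_1X .
\]
Then $0\preceq X\preceq\Lambda_1$ and $\Delta_i=\tr(K\Pi_\perp)-\tau\le\tr X$. From $\E\omega\omega^T=I$ and $K^2\preceq U_1\Lambda_1^2U_1^T+\lambda_k^2I$ we get
\[
\E[\xi x^T]=X\Sigma_1,\qquad\E[\xi\xi^T]\preceq Y+\lambda_k^2X .
\]
Let $y_1\ge\dots\ge y_k$ be the eigenvalues of $Y$. Let $H$ have the same eigenvectors as $Y$, with eigenvalues $1/\max\{y_j^{1/3},\lambda_k\}$, and set
\[
\psi=\tr(H^{1/2}Y^{1/2})=\sum_{j=1}^k\min\big\{y_j^{1/3},(y_j/\lambda_k)^{1/2}\big\}.
\]
We have $Y\succeq X^3$ and $Y\succeq\lambda_kX^2$. By Weyl's monotonicity principle, the $j$th summand is at least the $j$th largest eigenvalue of $X$. Thus $\psi\ge\tr X\ge\Delta_i$. Since $H^{3/2}Y^{1/2}\preceq I$ and $\lambda_kH\preceq I$,
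\[
\E\|H\xi\|^2\le\tr(H^2Y)+\lambda_k^2\tr(H^2X)\le\psi+\tr X\le2\psi .
\]
As $H\xi$ is a linear function of $\omega$, the moment hypothesis gives $\E[\|x\|^4\|H\xi\|^2]\le2\chi^2\psi$.

Take a polar decomposition $X\Sigma_1=Y^{1/2}O$ with $O$ orthogonal. Using $\|H^{1/2}\xi\|^2\le\|\xi\|\,\|H\xi\|$ and H\"older's inequality,
\[
\psi=\E\big[(Ox)^TH^{1/2}\xi\big]\le\E\big[\|\xi\|^{1/2}\,\|x\|\,\|H\xi\|^{1/2}\big]\le\big(\E\|\xi\|^{2/3}\big)^{3/4}(2\chi^2\psi)^{1/4}.
\]
Combined with \eqref{eq:up}, this yields $\psi^3\le2\chi^2\tau_0(\E\gamma)^2$, which proves \eqref{eq:step}.

We now remove the conditioning. The numbers $\bar\Delta_i=\E\Delta_i$ are nonincreasing, and we may assume $\bar\Delta_t>0$. By \eqref{eq:step} and Jensen's inequality, $\bar\Delta_i-\bar\Delta_{i+1}\ge\bar\Delta_i^{3/2}/(\chi\sqrt{2\tau_0})$ for $i<t$. By convexity of $u\mapsto u^{-1/2}$,
\[
\bar\Delta_{i+1}^{-1/2}-\bar\Delta_i^{-1/2}\ge\tfrac12\bar\Delta_i^{-3/2}(\bar\Delta_i-\bar\Delta_{i+1})\ge\frac1{2\chi\sqrt{2\tau_0}} .
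\]
Summing over $0\le i<t$ gives $\bar\Delta_t\le8\chi^2\tau_0/t^2$.
\end{proof}

Algorithm~\ref{alg:2} applies this result to row sampling. A small Rsub-RSVD sketch makes $\tau_0$ comparable with $\tau$. Each further column of $A^T\Omega$ is a signed sum of $q$ sampled rows. As in the Rsub-RSVD, the only full pass over $A$ is the product $AP$.

\begin{algorithm}[h]
\caption{Rsub-RSVD with grouped rows}\label{alg:2}
\begin{algorithmic}[1]
\Require $A\in\R^{m\times n}$ and positive integers $k,s_0,t,q$.
\State Draw $\Omega_0$ as in \eqref{eq:rsub}, with $s_0$ sampled rows and $3k+1$ columns.
\State For $i=1,\dots,t$ set $\omega_i=\sqrt{m/q}\,\sum_{j=1}^q\epsilon_{ij}e_{r_{ij}}$, with independent uniform signs $\epsilon_{ij}$ and row indices $r_{ij}$.
\State Run Algorithm~\ref{alg:1} with $\Omega=[\Omega_0,\omega_1,\dots,\omega_t]$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:group}
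Let $0<\delta\le1/2$, $s_0=\min\{m,\lceil8M\log(k/\delta)\rceil\}$ and $s=tq$. There is an event $\I$, depending only on $\Omega_0$, with $\P(\I)\ge1-\delta$, such that Algorithm~\ref{alg:2} satisfies
\[
\E\big[\err\mid\I\big]\le\Big(1+40\Big(\frac{k+3}t+\frac{2M}s\Big)^2\Big)\|\Sigma_2\|_F^2 .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rsub} to $\Omega_0$, with $\alpha=1/2$ and $\ell=2k+1$. If $s_0=m$, then $\I$ is certain and $f=0$. Otherwise $\P(\I^c)\le\delta$ and $s_0\ge4M$. In both cases $\beta\le2$. Proposition~\ref{prop:hmt} and \eqref{S1} give $\E[\tau_0\mid\I]\le\tau+2\tau/(1-\delta)\le5\tau$. By Proposition~\ref{prop:mom} we can take $\chi=k+3+2M/q$. The result follows from Theorem~\ref{thm:iid}, applied conditionally on $\Omega_0$.
\end{proof}

With $q=\lceil M/k\rceil$ and $\eps\le1$, the factor $1+\eps$ is therefore attained with $O(k/\sqrt\eps)$ columns and $O(M\log(k/\delta)+M/\sqrt\eps)$ sampled rows. No assumption is made on the singular values or on $U_2$.

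\section{Lower bounds}\label{sec:low}
The next theorem limits both the number of columns and the number of rows read by any sketch. Like the RSVD lower bound in~\cite{EW}, it averages over matrices with two distinct singular values. Here the ratio of these values has to stay finite.

\begin{theorem}[Lower bound for all sketches]\label{thm:lower}
Let $d\ge k$ and $s\ge M\ge k$ be integers, where $s=\infty$ is allowed. Put $\zeta=\max\{k/d,M/s\}$ and let $0<\theta\le\zeta/4$. Set $p=\lceil1/(\zeta\theta^2)\rceil$, $m=Mp$ and $n=kp$. For every random $\Omega\in\R^{m\times d}$ with at most $s$ nonzero rows there is an $A\in\R^{m\times n}$ with $\sigma_{k+1}^2/\sigma_k^2=\theta$, scaled coherence $M$ and $\kappa=M/k$, such that
\[
\E\,\err\ge\Big(1+\frac{\theta\zeta}4\Big)\|\Sigma_2\|_F^2 .
\]
For $\theta=\zeta/4$ the factor is $1+\zeta^2/16$.
\end{theorem}

\begin{proof}
We draw $A$ at random, independently of $\Omega$. Let the columns of $V_1\in\R^{n\times k}$ have fixed disjoint supports of size $p$, with independent uniform entries $\pm p^{-1/2}$ there. Independently, let $L\in\R^{m\times n}$ consist of $n$ distinct, uniformly chosen canonical basis vectors. Set
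\[
K_0=\theta I+(1-\theta)V_1V_1^T,\qquad A=LK_0^{1/2}.
\]
Every realization has $\Lambda_1=I$, $\Lambda_2=\theta I$, the stated values of $M$ and $\kappa$, and $\tau=\theta k(p-1)\le k/(\zeta\theta)$.

Let $B$ be an orthonormal basis of $\Range(L^T\Omega)$, with $d'$ columns. The expected number of nonzero rows of $L^T\Omega$ is at most $sn/m$, so $\E d'\le\min\{d,sk/M\}=k/\zeta$. We have $\Range(Q)=\Range(LK_0B)$. With $B_1=V_1^TB$,
\[
V_1^T\Pi(K_0B)V_1=B_1\big(\theta^2I+(1-\theta^2)B_1^TB_1\big)^{-1}B_1^T .
\]
If $u_1,\dots,u_k$ are the eigenvalues of $B_1B_1^T$, it follows that
\[
\|Q^TA\|_F^2=\theta d'+(1-\theta)\sum_{i=1}^k\varphi(u_i),\qquad\varphi(u)=\frac{u}{\theta^2+(1-\theta^2)u}.
\]
Since $V_1$ is independent of $B$ and $\E V_1V_1^T=I/p$, we have $\E\sum_iu_i=\E d'/p\le k\theta^2$. The function $\varphi$ is increasing and concave, so $\E\sum_i\varphi(u_i)\le k\varphi(\theta^2)=k/(2-\theta^2)$. Hence
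\[
\E\Delta\ge k-\frac{\theta k}{\zeta}-\frac{1-\theta}{2-\theta^2}\,k\ge k-\frac k4-\frac k2=\frac k4\ge\frac{\theta\zeta}4\,\tau .
\]
At least one realization of $A$ satisfies the same inequality.
\end{proof}

For Gaussian sketches, the upper bound $k^2/(16c(\ell-1)d)$ from \eqref{eq:nogap} and the lower bound $k^2/(16d^2)$ have ratio tending to one as $\ell/k\to\infty$. The constant $1/16$ in Theorem~\ref{thm:avg} is thus optimal. For the matrix in Theorem~\ref{thm:lower} we always have $\Delta\le k$. Conditioning on an event of probability at least $7/8$ therefore leaves a mean excess of at least $k/8$. Consequently, the terms $k/\sqrt\eps$ and $M/\sqrt\eps$ obtained from Corollary~\ref{cor:group} are both optimal up to constant factors.

It is natural to ask whether $\kappa$ can also be removed from the deviation bound. It cannot.

\begin{example}\label{ex:kappa}
Let $k=1$ and $m=2s$. Let $u_1=\mathbf 1/\sqrt m$, let $u_2$ be the unit vector along $e_m-\mathbf 1/m$, and set $A=[u_1,u_2/\sqrt2]$. Then $M=1$, $\kappa=m-1$ and $\tau=1/2$. A uniform sample of $s$ rows misses the last row with probability at least $1/2$. In that case $\Range(AA^T\Omega)$ lies in the span of $u_1-u_2/(2\sqrt{m-1})$, and
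\[
\Delta/\tau\ge\frac1{4m-3}>\frac1{8s}.
\]
Without control of $\kappa$, the rate $s^{-2}$ is therefore attainable in the mean, but not with high probability.
\end{example}

\section{Conclusions}\label{sec:concl}
The advantage of the R-RSVD as a range finder does not depend on a Gaussian sketch or on a singular value gap. Variance bounds on $\Omega\Omega^T$ and injectivity on the leading subspace suffice to retain the Frobenius bound of~\cite{PP}. For the standard sketches they also square the classical relative excess, both in the mean and in probability. With grouped row sampling, the mean bound needs only incoherence of the leading $k$ singular vectors, and its dependence on the numbers of rows and columns is optimal.

Like Theorem~\ref{thm:PP}, our results concern the projection $QQ^TA$. They do not bound the error of its rank-$k$ truncation or of $QRP^T$. We leave open whether the mean error of the dense sketch \eqref{eq:rsub}, like that of Algorithm~\ref{alg:2}, satisfies a quadratic bound free of $\kappa$.

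\appendix
\section{Known results}
We state the results taken from the literature in the notation of this paper.

\begin{proposition}[{\cite[Theorem 9.1]{HMT}}, applied to $A^T$]\label{prop:hmt}
If $U_1^T\Omega$ has full row rank and $Z=U_2^T\Omega(U_1^T\Omega)^\dagger$, then $\|A(I-\Pi(A^T\Omega))\|_F^2\le\tau+\|\Sigma_2Z\|_F^2$.
\end{proposition}

\begin{proposition}[Row sampling {\cite[Theorem 2.2 and Lemma 3.4]{Tr}}]\label{prop:chern}
If $E$ selects $s$ rows uniformly without replacement, then for $0\le\delta<1$
\[
\P\Big(\lambda_{\min}\big(\tfrac msU_1^TEE^TU_1\big)\le1-\delta\Big)\le k\Big(\frac{\mathrm e^{-\delta}}{(1-\delta)^{1-\delta}}\Big)^{s/M}\le k\,\mathrm e^{-\delta^2s/(2M)} .
\]
\end{proposition}

\begin{proposition}[Wishart moments {\cite[Section 3.2]{Mu}}]\label{prop:wish}
Let $X$ have $d$ independent $\mathcal N(0,\bar C/d)$ columns, and let $C=XX^T$. Then $\E C=\bar C$ and $\Cov(c_{ij},c_{i'j'})=(\bar c_{ii'}\bar c_{jj'}+\bar c_{ij'}\bar c_{ji'})/d$. If $\bar C$ is $k\times k$ and nonsingular and $d\ge k+2$, then $\E C^{-1}=d\,\bar C^{-1}/(d-k-1)$.
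\end{proposition}

\section{A moment bound for grouped rows}

\begin{proposition}\label{prop:mom}
Let $\omega=\sum_{i=1}^qz_i$, where $z_i=\sqrt{m/q}\,\epsilon_ie_{r_i}$ with independent uniform signs and indices. Then $\E\omega\omega^T=I$ and
\[
\E\big[\|U_1^T\omega\|^4\omega\omega^T\big]\preceq(k+3+2M/q)^2I .
\]
\end{proposition}

\begin{proof}
The $z_i$ are independent and symmetric with $\E z_iz_i^T=I/q$, which gives the first claim. Fix a unit vector $v$ and put $a_i=U_1^Tz_i$, $b_i=v^Tz_i$, $x=\sum_ia_i$ and $h=M/q$. Then $\|a_i\|^2\le h$, $\E a_ia_i^T=I/q$, $\E b_i^2=1/q$, and
\begin{equation}\label{eq:split}
\E[\|x\|^4(v^T\omega)^2]=q\,\E[\|x\|^4b_1^2]+q(q-1)\,\E[\|x\|^4b_1b_2].
\end{equation}
The vector $x'=x-a_1$ is symmetric, with $\E x'x'^T\preceq I$. Expanding its fourth moment,
\[
\E\|x'\|^4\le\sum_i\E\|a_i\|^4+\sum_{i\ne j}\E\big[\|a_i\|^2\|a_j\|^2+2(a_i^Ta_j)^2\big]\le hk+k^2+2k .
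\]
Therefore
\begin{align*}
\E[\|x\|^4\mid z_1]&=\|a_1\|^4+2\|a_1\|^2\E\|x'\|^2+4a_1^T\E[x'x'^T]a_1+\E\|x'\|^4\\
&\le h^2+3hk+4h+k^2+2k,
\end{align*}
and the same number bounds the first term in \eqref{eq:split}.

For the second term, which is present only if $q\ge2$, let $x''=x-a_1-a_2$. By symmetry, only the part of $\|x\|^4$ that is odd in both $a_1$ and $a_2$ contributes. This part is
\[
4\big(\|a_1\|^2+\|a_2\|^2+\|x''\|^2\big)a_1^Ta_2+8(a_1^Tx'')(a_2^Tx'').
\]
Put $u=\E[b_1a_1]$ and $u'=\E[\|a_1\|^2b_1a_1]$. Testing against unit vectors and applying the Cauchy--Schwarz inequality gives $\|u\|\le1/q$ and $\|u'\|\le h/q$. Hence
\[
\E[\|x\|^4b_1b_2]=8u^Tu'+4\|u\|^2\E\|x''\|^2+8u^T\E[x''x''^T]u\le\frac{8h+4k+8}{q^2}.
\]
In total, \eqref{eq:split} is at most $k^2+6k+8+3hk+12h+h^2\le(k+3+2h)^2$.
\end{proof}

\end{document}
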